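# On Value Iteration in Stochastic Games with a Scrambling Condition: Three Steps Suffice and Four Do Not

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Value iteration is considered for a zero-sum stochastic game with a Borel state space, compact action spaces, a bounded continuous return and weakly continuous transition probabilities. The recurrency condition is that, for every pair of stationary policies, two copies of the process which start in different states with arbitrary first actions can be made to agree after ν transitions with probability at least δ > 0. For ν ≤ 3 it is proved that value iteration converges exponentially, at a rate depending on δ alone, even though no power of the value-iteration operator need be a contraction. For ν = 4 this is false. For each L ≥ 6 a finite game is constructed in which value iteration has an orbit of period L. These games satisfy the condition with ν = 4, and also the Doeblin condition, with constants independent of L.

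KEY WORDS & PHRASES: *Stochastic games, average return, value iteration, scrambling condition, Doeblin condition, exponential convergence, periodic orbits.*

## 1. INTRODUCTION

A stochastic game is given by a Borel subset S of a complete separable metric space, two compact metric spaces A and B, a bounded function r on S × A × B and a transition law q. In state s the first player picks a ∈ A and the second player then picks b ∈ B. The second pays r(s,a,b) to the first, and the next state is drawn from q(·|s,a,b). Simultaneous moves are covered by taking for A and B the sets of mixed actions. One may also read b as an adverse choice of the transition law in a decision problem with uncertain data.

Let F be the class of Borel functions f: S → A × B. An element of F describes a pair of stationary policies. The value iteration method computes $u_n = Tu_{n-1}$ from a given $u_0$, where

$$Tu(s)=\max_{a\in A}\ \min_{b\in B}\Big\{r(s,a,b)+\int_S u(y)\,q(dy|s,a,b)\Big\}. \tag{1}$$

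We say that the method converges if $u_n-ng$ converges for some constant g.

When B has one point this is the model of TIJMS [12]. Two recurrency conditions appear in that paper. Condition A5 is a Doeblin condition on the ν-step transition function of each stationary policy, and it leads to the optimality equation. Condition A5′ requires any two one-step transition laws from different states to overlap, and it makes T a contraction. The contraction argument works equally well with two players. We therefore ask: *how many steps under a stationary policy may be allowed for the overlap in A5′ before convergence is lost?*

For one player and finite S and A there is no limit. If every stationary policy has a single aperiodic recurrent class, the method converges exponentially (SCHWEITZER & FEDERGRUEN [10], [11]), although it need not contract (FEDERGRUEN, SCHWEITZER & TIJMS [3]; cf. also LEE [6]). For games, the general convergence results known to us either assume that the system also mixes under non-stationary policies, or give each state a positive probability of being repeated, if necessary by a data transformation (cf. FEDERGRUEN [2] and VAN DER WAL [13]). Without recurrency conditions, max-min mappings can have long periodic orbits (cf. LEMMENS & SCHEUTZOW [7]).

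We shall show that for two players the answer is exactly three. The conditions are stated in section 2, where the optimality equation is also derived. Section 3 proves that an overlap after three steps, however small, gives exponential convergence. Section 4 shows that with four steps all periods L ≥ 6 occur, with an overlap and with Doeblin constants that do not depend on L.

## 2. THE RECURRENCY CONDITIONS AND THE OPTIMALITY EQUATION

Let C(S) be the class of bounded continuous functions on S, and put $\|u\|=\sup u-\inf u$. For f ∈ F, let $P_f$ be the transition function q(·|s,f(s)). It acts on functions as $P_fu$ and on measures as $\mu P_f$. The *overlap* of two probability measures is the mass of their largest common minorant. The overlap does not decrease when the same transition function is applied to both measures.

We keep the numbering of the assumptions in [12]. The assumptions A3 and A4 of that paper will not be needed.

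**A1.** r is continuous on S × A × B.

**A2.** q(·|s,a,b) is weakly continuous in (s,a,b).

**A5(ν).** There are ρ, γ > 0 and, for each f ∈ F, a σ-finite measure $\phi_f$ and a Borel set $C_f$ with $\phi_f(C_f)\ge\gamma$ such that $P_f^{\nu}(s,E)\ge\rho\,\phi_f(E\cap C_f)$ for all s and all Borel sets E.

**A5′(ν).** There is a δ ∈ (0,1] such that, for each f ∈ F and any two triples $(s_i,a_i,b_i)$ with $s_1\ne s_2$, the measures

$$q(\cdot|s_i,a_i,b_i)\,P_f^{\nu-1},\qquad i=1,2,$$

have an overlap of at least δ.

Thus A5′(1) is the condition A5′ of [12]. Note that the same f is used at every transition after the first.

**LEMMA 1.**

(a) *A5′(ν) implies A5′(ν+1) with the same δ.*

(b) *A5(ν) implies A5′(ν+1) with δ = ργ. If none of the measures q(·|s,a,b) has atoms, it implies A5′(ν) with δ = ργ.*

(c) *A5′(ν) implies A5(2ν⌈2/δ⌉) with ρ = 1/4 and γ = 1/2.*

PROOF. Part (a) and the first assertion of (b) are immediate. For the second assertion, redefine f at $s_i$ to be $(a_i,b_i)$ for i = 1,2. In the absence of atoms these two states are almost surely not visited after time 0. Hence the measures in A5′(ν) are ν-step distributions of the modified pair of policies.

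(c) Fix f and put $R=P_f^{\nu\lceil 2/\delta\rceil}$. Any two rows of $P_f^\nu$ overlap by at least δ, so any two rows of R overlap by at least $1-(1-\delta)^{2/\delta}\ge 3/4$ (cf. DOOB [1], pp. 197-198). Let φ be one row of R. Let p(s,·) be the minimum of 1 and a jointly measurable density of the absolutely continuous part of R(s,·) with respect to φ. Then $\int p(s,y)\phi(dy)\ge3/4$ for all s. By Fubini's theorem, the set

$$C=\Big\{z:\int p(y,z)\,\phi(dy)\ge \tfrac12\Big\}$$

has φ(C) ≥ 1/2. Since pp′ ≥ p + p′ − 1 for p, p′ ∈ [0,1], we have $\int p(s,y)p(y,z)\phi(dy)\ge 1/4$ for all s ∈ S and z ∈ C. Hence $R^2(s,E)\ge\phi(E\cap C)/4$. □

Part (c) is a quantitative form of a known fact on uniformly ergodic chains (MEYN & TWEEDIE [8], Theorem 16.0.2). The two conditions therefore differ only in the way the steps are counted.

We shall use the following selection theorem (cf. HIMMELBERG, PARTHASARATHY & VAN VLECK [4]). If h is continuous on X × K, with X a Borel space and K compact metric, then $\max_{k}h(\cdot,k)$ is continuous and is attained by a Borel function X → K. In particular, under A1-A2 the operator T maps C(S) into itself. The next lemma is the usual comparison inequality for games.

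**LEMMA 2.** *Suppose that A1-A2 hold. For any u, w ∈ C(S) there is an f ∈ F with $Tu-Tw\le P_f(u-w)$.*

PROOF. Let a(s) attain the maximum in (1) for u. Given a(s), let b(s) attain the minimum in (1) for w. Both can be taken to be Borel functions. For f = (a,b) we have $Tu\le r(\cdot,f)+P_fu$ and $Tw\ge r(\cdot,f)+P_fw$. □

In the proofs of Theorems 1 and 2, the recurrency condition enters only through the following lemma.

**LEMMA 3.** *Suppose that A5′(ν) holds. Let $f,f_1,f_2\in F$ and κ ≥ 0, and let $G_1,G_2,H_1,H_2$ be non-negative Borel functions such that*

$$G_1+G_2\ge\kappa,\qquad H_1+H_2\ge\kappa,\qquad P_{f_i}P_f^{\nu-1}H_i\le G_i\quad(i=1,2).$$

*Then $\inf G_1+\inf G_2\ge\delta\kappa$.*

PROOF. For $s_1\neq s_2$, integrating $H_1+H_2$ against the common minorant given by A5′(ν) yields $G_1(s_1)+G_2(s_2)\ge\delta\kappa$. For $s_1=s_2$ the same inequality follows from the first hypothesis. □

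**THEOREM 1.** *Suppose that A1-A2 hold and that A5′(ν) holds for some ν. Then there are a constant g and a function v ∈ C(S), unique up to an additive constant, such that*

$$Tv=g+v. \tag{2}$$

PROOF. We first show that, for u, w ∈ C(S),

$$\|u-w\|\le (4\nu/\delta)\,\|(Tu-u)-(Tw-w)\|. \tag{3}$$

Put z = u − w, Δ = Tu − Tw − z and ε = ‖Δ‖. After adding a constant to u we may assume that inf z = 0, and we write sup z = 2M. By Lemma 2, 0 ≤ Tu − Tw ≤ 2M. Hence inf Δ ≤ 0 ≤ sup Δ, and so |Δ| ≤ ε.

Apply Lemma 2 to (u,w) on the set {z > M} and to (w,u) on its complement. This gives an f ∈ F with $P_fz\ge z-\varepsilon$ on {z > M} and $P_fz\le z+\varepsilon$ on {z ≤ M}. The functions $H_1=\min(2M-z,M)$ and $H_2=\min(z,M)$ then satisfy $P_fH_i\le H_i+\varepsilon$ on S. They have infimum 0 and their sum is at least M. Lemma 3, with $f_1=f_2=f$ and $G_i=H_i+\nu\varepsilon$, gives δM ≤ 2νε. This is (3).

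For 0 < α < 1, let $V_\alpha\in C(S)$ be the fixed point of the sup-norm contraction u ↦ T(αu), and put $w_\alpha=\alpha V_\alpha$. Then $Tw_\alpha-w_\alpha=(1-\alpha)V_\alpha$. By (3) with w = 0,

$$\alpha\|V_\alpha\|\le(4\nu/\delta)\{(1-\alpha)\|V_\alpha\|+\|T0\|\}.$$

So $\|V_\alpha\|$ stays bounded as α → 1, and $\|Tw_\alpha-w_\alpha\|\to0$. Fix a state $s^*$. By (3) again, $w_\alpha-w_\alpha(s^*)$ converges uniformly to some v ∈ C(S), and ‖Tv − v‖ = 0. Uniqueness also follows from (3). □

Theorem 1 is of a classical type and is included to keep the paper self-contained; cf. HOFFMAN & KARP [5] for finite games, and ROSS [9] and [12] for the passage from the discounted model. Error bounds such as (3) are used for one player in ZUREK & CHEN [14], where they yield exponential convergence of an averaged iteration. Section 4 will show that they do not give convergence of value iteration itself.

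## 3. EXPONENTIAL CONVERGENCE WHEN THREE STEPS ARE ALLOWED

Suppose that the error $u_n-ng-v$ hardly decreases over several iterations. Then non-stationary policies can keep one copy of the process near the maximum of the error and another copy near its minimum. We shall show that, after the first transition, a single f ∈ F can keep two suitably started copies apart for two more transitions. Three different choices of f are needed. Which one applies depends on whether the error at some state jumps from its maximum to its minimum in one iteration, and on whether the reverse jump occurs.

**THEOREM 2.** *Suppose that A1-A2 and A5′(3) hold. Let g and v be as in (2), let $u_0\in C(S)$, and put $e_n=u_n-ng-v$ and $\theta=1-2^{-11}\delta^5$. Then*

$$\|e_{n+7}\|\le\theta\,\|e_n\|\qquad\text{for all } n\ge0, \tag{4}$$

*and there is a constant c such that*

$$|u_n(s)-ng-v(s)-c|\le\theta^{\lfloor n/7\rfloor}\,\|u_0-v\|\qquad\text{for all } n\ge 0\text{ and } s\in S.$$

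PROOF. By Lemma 2 and (2), $\sup e_n$ is non-increasing and $\inf e_n$ is non-decreasing. The second assertion therefore follows from (4). To prove (4), fix n with $\|e_n\|>0$ and define

$$y_t=\frac{e_{n+7-t}-\inf e_n}{\|e_n\|},\qquad x_t=1-y_t,\qquad t=0,\dots,7.$$

These functions take values in [0,1], and (4) states that

$$\inf x_0+\inf y_0\ge 2^{-11}\delta^5. \tag{5}$$

Let 0 ≤ t, t′ ≤ 6. Lemma 2, applied to $(u_{n+6-t},u_{n+6-t'})$, gives an element $f_{t,t'}$ of F whose transition function $P_{t,t'}$ satisfies

$$P_{t,t'}(x_{t+1}+y_{t'+1})\le x_t+y_{t'}. \tag{6}$$

Applied to $(u_{n+6-t},v)$ and to $(v,u_{n+6-t})$, it gives $f_{t,*}$ and $f_{*,t}$ with

$$P_{t,*}\,x_{t+1}\le x_t,\qquad P_{*,t}\,y_{t+1}\le y_t. \tag{7}$$

The rest of the proof uses only (6), (7) and Lemma 3, and these are symmetric in x and y. Put

$$d_t=\inf(x_t+y_{t+1}),\qquad d'_t=\inf(x_{t+1}+y_t),\qquad t=0,\dots,6.$$

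By (6), both sequences are non-increasing in t.

*Step (a). We show that $d_4+d'_4\ge\delta^2/16$.* Let η = δ/4, and put

$$E=\{x_5+y_6<\eta\},\qquad E'=\{x_6+y_5<\eta\}.$$

We have $x_6>3/4$ on E and $x_6<1/4$ on E′, so these sets are disjoint. Let $f=f_{5,6}$ on E and $f=f_{6,5}$ on E′. Outside E ∪ E′, let $f=f_{6,*}$ where $x_6\le1/2$ and $f=f_{*,6}$ where $x_6>1/2$. Then, on all of S,

$$P_fx_7\le 2x_6+\eta,\qquad P_fx_6\le(x_5+y_6)/\eta.$$

The first inequality is trivial where $x_6>1/2$. It follows from (6) on E′ and from (7) at the remaining states. The second follows from (6) on E and is trivial off E. In the same way,

$$P_fy_7\le2y_6+\eta,\qquad P_fy_6\le(x_6+y_5)/\eta.$$

One more application of (6) gives

$$P_{4,5}P_f^2x_7\le 2(x_4+y_5)/\eta+\eta,\qquad P_{5,4}P_f^2y_7\le 2(x_5+y_4)/\eta+\eta.$$

The right sides add up to more than 1, and $x_7+y_7=1$. Lemma 3 with κ = 1 gives $\delta\le2(d_4+d_4')/\eta+2\eta$, which is the assertion.

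By symmetry we may assume from now on that $d'_4\ge\delta^2/32$.

*Step (b). We show that $d_2\ge\delta^3/128$.* Let now η = δ²/64, and put $z_t=\min(x_t+y_{t+1},\eta)$ and $D_t=\{z_t<\eta\}$. We have

$$(x_t+y_{t+1})+(x_{t+1}+y_{t+2})\ge1,\qquad (x_3+y_4)+(x_5+y_6)\ge d'_4\ge2\eta. \tag{8}$$

Hence $D_3$, $D_4$ and $D_5$ are pairwise disjoint. Choose f ∈ F with $f=f_{t,t+1}$ on $D_t$ for t = 3,4,5. For these t we have $P_fz_{t+1}\le z_t$, by (6) on $D_t$ and trivially elsewhere. Consequently,

$$P_{2,3}P_f^2z_5\le x_2+y_3,\qquad P_{3,4}P_f^2z_6\le x_3+y_4.$$

By the first inequality in (8), Lemma 3 applies with κ = η. It gives $\delta\eta\le d_2+d_3\le2d_2$, as required.

*Step (c). We prove (5).* Put m = δ³/128. By the preceding steps, $d_t\ge m$ and $d'_t\ge m$ for t ≤ 2. In particular, the functions

$$H_1=\min(x_2,x_3,m),\qquad H_2=\min(y_2,y_3,m)$$

satisfy $H_1+H_2\ge m$.

Let now η = δm/4, and consider the disjoint sets $E=\{x_1<\eta\}$ and $E'=\{y_1<\eta\}$. Let $f=f_{1,*}$ on E and $f=f_{*,1}$ on E′. Outside E ∪ E′, let $f=f_{2,*}$ where $x_2\le1/2$ and $f=f_{*,2}$ where $x_2>1/2$. We claim that

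$$P_fH_1\le2\min(x_2,m)+\eta,\qquad P_f\min(x_2,m)\le(m/\eta)\,x_1. \tag{9}$$

The first inequality is trivial where $x_2\ge m/2$. This includes E′, since there $x_2\ge d'_1-\eta\ge m/2$. On E we have $P_fH_1\le P_fx_2\le x_1<\eta$. At all remaining states $f=f_{2,*}$, so that $P_fH_1\le\min(P_fx_3,m)\le\min(x_2,m)$. The second inequality follows from (7) on E and is trivial off E.

The same argument, with $d_1$ in place of $d_1'$, proves (9) for $H_2$ and y. Using (7) once more, we find

$$P_{0,*}P_f^2H_1\le 8x_0/\delta+\eta,\qquad P_{*,0}P_f^2H_2\le 8y_0/\delta+\eta.$$

The right sides add up to more than m. Lemma 3 with κ = m gives

$$\delta m\le(8/\delta)(\inf x_0+\inf y_0)+\delta m/2.$$

Thus $\inf x_0+\inf y_0\ge\delta^2m/16$, which is (5). □

Together with Lemma 1 this gives the following result for the Doeblin condition.

**COROLLARY.** *Suppose that A1-A2 hold. The conclusions of Theorem 2 hold with δ = ργ under A5(1) or A5(2). They also hold under A5(3) when none of the measures q(·|s,a,b) has atoms.*

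Theorem 2 cannot be obtained from a contraction property, even for one player. The following example, in the spirit of [3], shows this. All indices in it are taken modulo 2.

The states are the triples $(w_0,w_1,c)$ with $w_0,w_1=\pm1$ and c ∈ {0,1}. The actions are 0 and 1, and r = 0. Under action a the next state has $w'_{a+1}=w_a$, and $w'_a$ is a fair random sign. Independently of this, c′ = a + 1 with probability 3/4 if c = a and with probability 2/3 otherwise.

The support of each transition is a set of the form $\{w_i=1\}$ or $\{w_i=-1\}$. Two such sets meet unless they are complementary. Suppose that the first transitions have the supports $\{w_i=1\}$ and $\{w_i=-1\}$. If f chooses i + 1 at some state, then the transitions from that state and from the state with $w_i$ reversed have intersecting supports. If f always chooses i, the supports meet at the third transition. As the model is finite, A5′(3) holds.

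Now let $\psi_t$ be the indicator of {c = t}. For K ≥ 3 and λ ∈ {0,1} we have

$$T(K\psi_{t+1}+\lambda w_{t+1})=2K/3+(K/12)\psi_t+\lambda w_t,$$

the maximum being attained at a = t. With $K=3\cdot12^n$ this gives $T^n(K\psi_n+w_n)-T^n(K\psi_n)=w_0$. Since $\|w_0\|=\|w_n\|$, no power of T is a contraction for ‖·‖.

## 4. OSCILLATION WHEN FOUR STEPS ARE ALLOWED

In the games of this section a state is the list of its own successive values. The players need only name a position in this list. Long periodic orbits of deterministic max-min mappings are obtained by similar coding (cf. [7]). The additional task here is to make every pair of stationary policies mix.

Fix L ≥ 6 and let I be the integers modulo L. Let W be the set of all $w\in\{-1,0,1\}^I$ with at least one entry +1 and at least one entry −1. A *mark* is a pair ℓ = (i,j) of distinct elements of I, called its plus index and its minus index. We identify ℓ with the element of W which is +1 at i, −1 at j and 0 elsewhere, and we put ℓ + m = (i+m, j+m).

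We say that w *contains* ℓ if $w_i=1$ and $w_j=-1$. We say that w is *near* ℓ if it contains ℓ and vanishes at all positions whose cyclic distance from {i,j} exceeds 2. Two marks (i,j) and (i′,j′) *clash* if i = j′ or j = i′. Marks of which no two clash have a *union* in W, which is +1 at their plus indices, −1 at their minus indices and 0 elsewhere.

For a mark ℓ, let $Q_\ell$ be the average of the following two distributions on W:

- the uniform distribution on the elements of $\{-1,1\}^I$ which contain ℓ;
- the uniform distribution on the elements of W which are near ℓ.

The game $\Gamma_L$ has S = W, A = B = I and r = 0. In state w the actions a and b select a mark (i,j) contained in w, as follows. If $w_a=1$ then i = a; otherwise i is the first position, in a fixed ordering of I, at which w equals 1. If $w_b=-1$ then j = b; otherwise j is the first position at which w equals −1. The next state has the distribution $Q_{(i,j)+1}$.

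The game $\Gamma'_L$ is the same, except that S = W × [0,1] and the second coordinate is drawn afresh from the uniform distribution at each transition. Its transition laws have no atoms. Both games satisfy A1-A2, as well as the further continuity assumptions A3-A4 of [12].

We first prove a combinatorial lemma. Let φ be any function which assigns to each w ∈ W a mark φ(w) contained in w. Call a pair of marks *0-separated* if they clash. Call (ℓ,ℓ′) *(k+1)-separated* if ℓ and ℓ′ clash and the pair (φ(w)+1, φ(w′)+1) is k-separated for all w near ℓ and all w′ near ℓ′.

**LEMMA 4.** *Whatever φ is, no pair of marks is 3-separated.*

PROOF. Since φ is arbitrary, we may translate all positions, reverse all signs, or interchange the two marks. Every mark ℓ is near itself, and φ(ℓ) = ℓ. Hence a k-separated pair (ℓ,ℓ′) with k ≥ 1 has the following properties, which also hold with ℓ and ℓ′ interchanged.

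(P1) If w is near ℓ, then (φ(w)+1, ℓ′+1) is (k−1)-separated.

(P2) If 0 ≤ m < k and w is near ℓ + m, then φ(w) clashes with ℓ′ + m.

We distinguish two cases.

*Case (a). The marks clash at exactly one position.* We may write ℓ = (0,j) and ℓ′ = (i,0) with i ≠ j. Suppose that the pair is k-separated, where k is 2 or 3, and let 1 ≤ m < k.

If j ≠ ±m, the union w of ℓ and ℓ + m exists and is near both. By (P2), φ(w) clashes with (i,0) and with (i+m, m). Its plus index is 0 or m, and this accounts for only one of the two clashes. So its minus index, which is j or j + m, equals i + m or i. As i ≠ j, we get i − j = ±m. By symmetry the same conclusion holds if i ≠ ±m. Therefore

$$i-j=\pm m\quad\text{or}\quad\{i,j\}=\{m,-m\}\qquad(1\le m<k). \tag{10}$$

Taking m = 1, we note for later use that

$$i-j\in\{\pm1,\pm2\}\quad\text{for every 2-separated pair }((c,j),(i,c))\text{ with }i\ne j. \tag{11}$$

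Now let k = 3. Since L ≥ 6, relation (10) can hold for both m = 1 and m = 2 only if {i,j} = {1,−1}. By symmetry we may take ℓ = (0,−1) and ℓ′ = (1,0).

Let w be the union of ℓ and ℓ + 2. It is +1 at 0 and 2, and −1 at −1 and 1. By (P2), φ(w) clashes with (3,2) and with (1,0). This forces φ(w) = (2,1). By (P1), the pair ((3,2),(2,1)) is 2-separated.

Next let w′ be the union of (1,0) and (3,2). It is near (1,0) = ℓ′ = ℓ + 1, so by (P2) the mark φ(w′) clashes with (0,−1) and with (2,1). It is also near (3,2), so (P2), applied to the 2-separated pair just found, shows that φ(w′) clashes with (4,3). The clashes with (0,−1) and (4,3) force φ(w′) = (3,0). This mark does not clash with (2,1), a contradiction.

*Case (b). The marks clash at two positions.* We may write ℓ = (0,d) and ℓ′ = (d,0), and we may replace d by −d. Suppose that the pair is 3-separated. By (P2), for m = 0,1,2,

$$\varphi(w)\text{ has an index in }\{m,d+m\}\text{ whenever }w\text{ is near }\ell+m\text{ or near }\ell'+m. \tag{12}$$

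If d ≠ ±1, ±2, take for w the union of ℓ, ℓ + 1 and ℓ + 2. Then (12) requires the two indices of φ(w) to meet three disjoint sets, which is impossible.

If d = 2, let w have the entries 1, −1, −1, 1, 1 at the positions 0,…,4 and vanish elsewhere. It is near ℓ, ℓ′ + 1 and ℓ′ + 2. By (12), one index of φ(w) lies in {1,3} and the other equals 2, so φ(w) = (3,2). By (P1), the pair ((4,3),(3,1)) is 2-separated. This contradicts (11), since here i − j = 3 and L ≥ 6.

If d = 1, let w have the entries 1, −1, 1, −1 at the positions 0,…,3 and vanish elsewhere. By (12), both φ(w) and φ(−w) meet each of {0,1}, {1,2} and {2,3}. Hence φ(w) = (2,1) and φ(−w) = (1,2). By (P1), the pair ((3,2),(2,1)) is 2-separated. Since −w is near (3,2), property (P2) requires φ(−w) to clash with (4,3). It does not, and the proof is complete. □

**THEOREM 3.** *Let L ≥ 6. The following hold in each of the games $\Gamma_L$ and $\Gamma'_L$.*

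(a) *A5′(4) holds with $\delta=10^{-18}$, and A5(ν) holds with ν, ρ and γ independent of L. Both statements remain true when randomized stationary policies are admitted.*

(b) *The optimality equation is solved by g = 0 and v = 0. However, value iteration started from $u_0(w)=w_0$ gives*

$$u_n(w)=w_{-n}\qquad\text{for all } n\ge0.$$

*So the sequence $\{u_n\}$ has least period L, and $\|u_n-u_m\|=4$ unless L divides n − m. The iterates are the same if the second player moves first, or if the players move simultaneously and use mixed actions.*

PROOF. (a) Fix a pair of stationary policies, possibly randomized. For w ∈ W, let φ(w) be a mark which these policies select at w with the largest probability. In $\Gamma'_L$ this probability is averaged over the second coordinate.

At most $3^8$ elements of W are near a given mark. Each of them has at most 10 non-zero entries and so contains at most 25 marks. Writing P for the transition function and $p=(50\cdot3^8)^{-1}$, we obtain

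$$Q_\ell P\ge p\,Q_{\varphi(w)+1}\qquad\text{whenever } w\text{ is near }\ell. \tag{13}$$

In $\Gamma'_L$, each Q is understood to be multiplied by the uniform distribution on [0,1].

If two marks λ and λ′ do not clash, the uniform distributions on the corresponding subsets of $\{-1,1\}^I$ overlap by at least 1/4. Hence $Q_\lambda$ and $Q_{\lambda'}$ overlap by at least 1/8.

Any two first transitions have distributions $Q_\ell$ and $Q_{\ell'}$ for some marks ℓ and ℓ′. By Lemma 4, the pair (ℓ,ℓ′) is not 3-separated. So, by (13), there are an m with 0 ≤ m ≤ 3 and marks λ, λ′ which do not clash, such that

$$Q_\ell P^m\ge p^mQ_\lambda,\qquad Q_{\ell'}P^m\ge p^mQ_{\lambda'}.$$

It follows that $Q_\ell P^3$ and $Q_{\ell'}P^3$ overlap by at least $p^3/8>10^{-18}$. This proves A5′(4). The Doeblin condition now follows from Lemma 1(c), whose proof applies to P.

(b) The first assertion is clear since r = 0. Under $Q_{(i,j)+1}$, the expectation of the entry at position t + 1 equals 1 if i = t, equals −1 if j = t, and equals 0 otherwise.

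Consider this expectation as the payoff of a game in (a,b) at state w. If $w_t=1$, the action a = t gives the largest possible payoff 1, whatever b is. If $w_t=-1$, the action b = t gives the smallest possible payoff −1, whatever a is. If $w_t=0$, neither i nor j can equal t and the payoff is 0. In each case (t,t) is a saddle point with value $w_t$.

Thus T maps the function $w\mapsto w_{t+1}$ to the function $w\mapsto w_t$, for every order of the moves. Finally, for distinct t and t′ the difference $w_t-w_{t'}$ takes both values 2 and −2 on W. □

In these games the lower and upper bounds $\inf(u_n-u_{n-1})$ and $\sup(u_n-u_{n-1})$ for g, used in Theorem 3(c) of [12], stay at −2 and 2 for all n. The oscillation can also be produced from the customary starting function 0. It suffices to replace the return by $r(s,a,b)=\int u_0(y)q(dy|s,a,b)-u_0(s)$, after which the iterates of 0 are $w_{-n}-w_0$.

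The construction, Lemma 4 and the proof of Theorem 3 apply unchanged when I is the set of all integers and the uniform distribution on signs is read as fair coin tossing. The action spaces are then countable and no longer compact. In that single game, which satisfies A5′(4) and the Doeblin condition with the same constants, *every* sequence with values in {−1,0,1} occurs as $\{u_n(s),\,n\ge0\}$ for some state s.

Theorems 2 and 3 show that, under A1-A2, condition A5′(ν) guarantees convergence of value iteration if and only if ν ≤ 3. For A5(ν) itself we have proved convergence in the cases listed in the Corollary, and non-convergence for one fixed large ν. We have not determined the least ν for which A5(ν) permits oscillation. No attempt was made to optimize the exponent 5 in Theorem 2 or the constant in Theorem 3.

## REFERENCES

[1] DOOB, J.L., *Stochastic Processes*, Wiley, New York, 1953.

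[2] FEDERGRUEN, A., *Successive Approximation Methods in Undiscounted Stochastic Games*, Operations Res., Vol. 28 (1980), 794-809.

[3] FEDERGRUEN, A., P.J. SCHWEITZER & H.C. TIJMS, *Contraction Mappings Underlying Undiscounted Markov Decision Problems*, J. Math. Anal. Appl., Vol. 65 (1978), 711-730.

[4] HIMMELBERG, C.J., T. PARTHASARATHY & F.S. VAN VLECK, *Optimal Plans for Dynamic Programming Problems*, Math. Oper. Res., Vol. 1 (1976), 390-394.

[5] HOFFMAN, A.J. & R.M. KARP, *On Nonterminating Stochastic Games*, Management Sci., Vol. 12 (1966), 359-370.

[6] LEE, D., *Beyond the Bellman Fixed Point: Geometry and Fast Policy Identification in Value Iteration*, arXiv:2604.17457, 2026.

[7] LEMMENS, B. & M. SCHEUTZOW, *On the Dynamics of Sup-Norm Non-Expansive Maps*, Ergodic Theory Dynam. Systems, Vol. 25 (2005), 861-871.

[8] MEYN, S.P. & R.L. TWEEDIE, *Markov Chains and Stochastic Stability*, Springer, London, 1993.

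[9] ROSS, S.M., *Arbitrary State Markovian Decision Processes*, Ann. Math. Statist., Vol. 39 (1968), 2118-2122.

[10] SCHWEITZER, P.J. & A. FEDERGRUEN, *The Asymptotic Behavior of Undiscounted Value Iteration in Markov Decision Problems*, Math. Oper. Res., Vol. 2 (1977), 360-381.

[11] SCHWEITZER, P.J. & A. FEDERGRUEN, *Geometric Convergence of Value-Iteration in Multichain Markov Decision Problems*, Adv. Appl. Probab., Vol. 11 (1979), 188-217.

[12] TIJMS, H.C., *On Dynamic Programming with Arbitrary State Space, Compact Action Space and the Average Return as Criterion*, Report BW 55/75, Mathematisch Centrum, Amsterdam, 1975.

[13] VAN DER WAL, J., *Successive Approximations for Average Reward Markov Games*, Internat. J. Game Theory, Vol. 9 (1980), 13-24.

[14] ZUREK, M. & Y. CHEN, *Optimal Model-Free Learning in Average-Reward MDPs via Bellman Sharpness*, arXiv:2612.02786, 2026.
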